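# LOGARITHMIC LAST-ITERATE RATES OF SELF-ADAPTIVE ALGORITHMS FOR MULTIPLE-SET SPLIT EQUALITY COMMON FIXED-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dimension-free worst-case residual at the $k$th iterate of the parallel, cyclic and mixed self-adaptive algorithms of Su and Zhao. The operators are strictly pseudocontractive, the relaxation parameters are constant, and the stepsize factor is a constant $\rho\in[1,2)$. Let $\kappa<\infty$ bound the condition number of $AA^*+BB^*$ on its range. If $\rho\kappa\le2$, the worst-case residual has order $k^{-1/4}$. If $\rho\kappa>2$, it lies between two negative powers of $\log k$, although a fixed stepsize still gives $O(k^{-1/4})$. We find in closed form the best logarithmic exponent that is valid for all admissible relaxation parameters, except when $3<\kappa<(\sqrt{2\rho}-1)^{-2}$. This exceptional range is empty for $\rho\ge5/4$.

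**Keywords.** Split equality common fixed-point problem; Strictly pseudocontractive operator; Self-adaptive stepsize; Last iterate; Lower bound.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65K15.

## 1. INTRODUCTION

All Hilbert spaces in this paper are real. We write $I$ for the identity and $F(T)$ for the set of fixed points of an operator $T$.

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators, and let $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$ be nonlinear operators. The multiple-set split equality common fixed-point problem (MSECFP) asks for

$$x^*\in\bigcap_{i=1}^pF(U_i),\quad y^*\in\bigcap_{j=1}^rF(T_j)\quad\text{with}\quad Ax^*=By^*.\tag{1.1}$$

It extends the split feasibility problem of Censor and Elfving [1] and the split equality problem of Moudafi [2]. For $p=r=1$, Moudafi and Al-Shemas [3] studied the iteration

$$x_{k+1}=U(x_k-\gamma_kA^*(Ax_k-By_k)),\qquad y_{k+1}=T(y_k+\gamma_kB^*(Ax_k-By_k)),$$

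whose stepsizes depend on $\|A\|$ and $\|B\|$. Stepsizes of Polyak's type [4] remove this dependence; see López et al. [5] and Zhao [6]. Su and Zhao [7] combined the rule

$$\gamma_k=\frac{\rho_k\|Ax_k-By_k\|^2}{\|A^*(Ax_k-By_k)\|^2+\|B^*(Ax_k-By_k)\|^2}\tag{1.2}$$

with parallel, cyclic and two mixed relaxation steps. For demicontractive operators satisfying a demiclosedness condition, and in particular for strictly pseudocontractive operators, they proved weak convergence and $\|Ax_k-By_k\|\to0$. We ask how far the last conclusion can be made quantitative.

Each ingredient of these algorithms has a polynomial rate when it is used alone. For the parallel algorithm for strictly pseudocontractive operators with constant parameters, the bounds of Sipoş [8] give residuals $O(k^{-1/4})$. For the subgradient method with Polyak's stepsize, Zamani and Glineur [9] obtained the tight last-iterate rate $k^{-1/4}$. He et al. [10] proved tight best-iterate bounds for that stepsize on smooth convex functions. We show that the combination can be far slower.

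We take strictly pseudocontractive operators, constant relaxation parameters and $\rho_k\equiv\rho\in[1,2)$. We assume that $AA^*+BB^*$ has condition number at most $\kappa$ on its range. A common rescaling of $A$ and $B$ does not change the iterates, so we normalize this assumption to

$$\operatorname{spec}(AA^*+BB^*)\subset\{0\}\cup[1,\kappa].\tag{1.3}$$

We prove that the worst-case residual at step $k$ has order $k^{-1/4}$ when $\rho\kappa\le2$. As soon as $\rho\kappa>2$, it lies between two negative powers of $\log k$. In the latter case put

$$\theta=\log_2\frac1q,\qquad q=\begin{cases}\dfrac{\sqrt{2\rho\kappa}-2}{2\sqrt\kappa-\sqrt{2\rho}},&\sqrt\kappa\le1+\sqrt{2\rho},\\[3mm]\dfrac{\sqrt\kappa+2\rho-3}{\sqrt\kappa+1},&\sqrt\kappa>1+\sqrt{2\rho}.\end{cases}\tag{1.4}$$

The residual is $O((\log k)^{-\theta})$ provided that

$$\kappa\le3\quad\text{or}\quad\kappa\ge(\sqrt{2\rho}-1)^{-2}.\tag{1.5}$$

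Condition (1.5) always holds if $\rho\ge5/4$. No exponent larger than $\theta$ is valid for all admissible relaxation parameters. For the value $\rho=1.95$ used in [7], the logarithmic regime begins at $\kappa\approx1.026$.

The logarithmic bounds and their threshold are the main results, and to our knowledge they are new. The polynomial bounds use standard arguments and are included to locate the threshold. The logarithmic upper bound adapts Widman's hole-filling device [11]. For the lower bound we prescribe an orbit and then extend an operator from it, a method used by Genel and Lindenstrauss [12] and recently by Bauschke and Tung [13]. As in [10], we control the stepsize through the ratio of two spectral components.

Section 2 collects the tools. Sections 3 and 4 contain the upper and lower bounds, respectively. In Section 5 we evaluate the exponent for the condition numbers that occur in [7].

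## 2. PRELIMINARIES

From now on, $1\le\rho<2$, condition (1.3) holds, and the solution set $\Gamma$ of (1.1) is nonempty. The letters $c,C$ denote positive constants. They may depend on the fixed numerical parameters, but not on $k$, the spaces or the operators.

**Definition 2.1.** Let $0\le\beta<1$. An operator $U:H\to H$ is $\beta$-strictly pseudocontractive if, for all $x,x'\in H$,

$$\|Ux-Ux'\|^2\le\|x-x'\|^2+\beta\|(I-U)x-(I-U)x'\|^2.$$

Expanding the squares shows that this is equivalent to

$$\langle(I-U)x-(I-U)x',x-x'\rangle\ge\tfrac{1-\beta}2\|(I-U)x-(I-U)x'\|^2,\tag{2.1}$$

and also to the nonexpansiveness of $\beta I+(1-\beta)U$. In particular, $I-U$ is $\frac2{1-\beta}$-Lipschitz.

**Lemma 2.2.** (Kirszbraun–Valentine [14]) *A nonexpansive map from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.3.** (Azuma [15]) *If $Y_1,\dots,Y_n$ are martingale differences with $|Y_i|\le b$, then $\mathbb P(\sum_iY_i>a)\le\exp(-a^2/(2nb^2))$ for $a>0$.*

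Put $G(x,y)=Ax-By$, $M=G^*G$ and $W=(\ker M)^\perp$. By (1.3), we have $I\le M\le\kappa I$ on $W$. Define $\Phi z=z$ if $Mz=0$, and otherwise

$$\Phi z=z-\frac{\rho}{t(z)}Mz,\qquad t(z)=\frac{\|Mz\|^2}{\langle Mz,z\rangle}\in[1,\kappa].\tag{2.2}$$

Then $\Phi(w+v)=\Phi w+v$ for $w\in W$ and $v\in\ker M$. For $w\in W$ and $u=w-\Phi w$, direct computation gives

$$\|u\|^2=\rho\langle w,u\rangle,\qquad\|w\|^2-\|\Phi w\|^2=\frac{2-\rho}\rho\|u\|^2\ge\frac{\rho(2-\rho)}\kappa\|w\|^2.\tag{2.3}$$

The following identity is used in both logarithmic bounds.

**Lemma 2.4.** *Let $\rho\kappa>2$, and put*

$$s=\sqrt\kappa,\quad d=\min\{s-\sqrt{2\rho},1\},\quad b=\frac{d(s-d)}2,\quad t_*=\frac{s(s-d)}2,\quad\Lambda=\frac1{1-q^2}.$$

*Then $0<q<1$, $|d|\le1$, $1+b>0$, $2b+\rho>0$ and $1<t_*<\rho\kappa/2$. Moreover,*

$$C_*:=\tfrac14(s-d)(s+d)^3=\Lambda(2-\rho)(\kappa-1)(2b+\rho),\tag{2.4}$$

*and, for all real $t$,*

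$$C_*t-(\kappa-t)(t+b)^2=(t-d^2)(t-t_*)^2.\tag{2.5}$$

*Proof.* Identity (2.5) follows by comparing coefficients. If $d=s-\sqrt{2\rho}$, then

$$t_*=\sqrt{\rho\kappa/2}=b+\rho,\qquad2b+\rho=\frac{\kappa-d^2}2,\qquad1-q^2=\frac{2(2-\rho)(\kappa-1)}{(s+d)^2}.$$

Otherwise $d=1$, $s>1+\sqrt2$, and

$$t_*=\frac{\kappa-s}2,\qquad2b+\rho=s-1+\rho,\qquad1-q^2=\frac{4(2-\rho)(s-1+\rho)}{(s+1)^2}.$$

These formulas give (2.4) and the stated inequalities. □

## 3. UPPER BOUNDS FOR THE SELF-ADAPTIVE ALGORITHMS FOR THE MSECFP

Let each $U_i$ be $\beta$-strictly pseudocontractive and each $T_j$ be $\mu$-strictly pseudocontractive. We call relaxation parameters $\alpha\in(0,1-\beta)$ and $\sigma\in(0,1-\mu)$ admissible. One scheme covers the four algorithms of [7] with constant parameters.

**Algorithm 3.1.** Fix nonnegative weights $\alpha_k^i,\sigma_k^j$ that are $m$-periodic in $k$ and satisfy $\sum_{i=1}^p\alpha_k^i=\alpha$ and $\sum_{j=1}^r\sigma_k^j=\sigma$. Assume that each operator has a positive weight at least once per period. Given $z_k=(x_k,y_k)$, compute

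$$\begin{cases}(\tilde x_k,\tilde y_k)=\Phi z_k,\\x_{k+1}=(1-\alpha)\tilde x_k+\sum_{i=1}^p\alpha_k^iU_i\tilde x_k,\\y_{k+1}=(1-\sigma)\tilde y_k+\sum_{j=1}^r\sigma_k^jT_j\tilde y_k.\end{cases}$$

The first line is the step with stepsize (1.2). Constant weights give a parallel update, and weights concentrated on one cyclically chosen index give a cyclic update. Define

$$\operatorname{Res}(x,y)=\|Ax-By\|+\sum_i\|x-U_ix\|+\sum_j\|y-T_jy\|.$$

For fixed $\rho,\kappa,\beta,\mu$ and weights, let $\mathcal R_k$ be the supremum of $\operatorname{Res}(z_k)$ over all such problems and all $z_0$ with $\operatorname{dist}(z_0,\Gamma)\le1$.

For the upper bounds, we translate a nearest solution to the origin, so that $0\in\Gamma$ and $\|z_0\|\le1$. Write $z_{k+1}=S_k\Phi z_k$. Let $R_k(x,y)$ be the vector with the $p+r$ components

$$\sqrt{(1-\beta-\alpha)\alpha_k^i}\,(x-U_ix),\qquad\sqrt{(1-\mu-\sigma)\sigma_k^j}\,(y-T_jy).$$

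Let $w_k$ be the projection of $z_k$ onto $W$, and set

$$X_k=(w_k,\Phi w_k,R_k\Phi z_k),\qquad Q(w,w',f)=\|w\|^2-\|w'\|^2+\|f\|^2,\qquad e_k=Q(X_k).$$

**Lemma 3.2.** *We have $\|z_{k+1}\|^2\le\|z_k\|^2-e_k$, and hence $\sum_ke_k\le1$. If $k\equiv l\pmod m$, then*

$$\|z_{k+1}-z_{l+1}\|^2\le\|z_k-z_l\|^2-Q(X_k-X_l).\tag{3.1}$$

*Moreover,*

$$\|X_k\|^2+\|z_{k+1}-z_k\|^2\le Ce_k,\qquad\operatorname{Res}(z_k)^2\le C\sum_{l=k}^{k+m-1}e_l.\tag{3.2}$$

*Proof.* By (2.1) and the inequality $\|\sum_i\alpha_k^if_i\|^2\le\alpha\sum_i\alpha_k^i\|f_i\|^2$, together with their analogues for the $T_j$,

$$\|S_kz-S_kz'\|^2\le\|z-z'\|^2-\|R_kz-R_kz'\|^2.$$

Taking $z=\Phi z_k$ and $z'=0$ or $z'=\Phi z_l$ proves the first two assertions.

The first estimate in (3.2) follows from (2.3) and $\|z-S_kz\|\le C\|R_kz\|$. For the second, note that $\|Gz_k\|^2\le\kappa\|w_k\|^2$. Given $i$, choose $l\in[k,k+m)$ with $\alpha_l^i>0$. Then

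$$\|\tilde x_l-U_i\tilde x_l\|^2\le Ce_l,\qquad\|\tilde x_l-x_k\|^2\le C(e_k+\dots+e_l).$$

Since $I-U_i$ is Lipschitz, this bounds $\|x_k-U_ix_k\|^2$. The same argument applies to $T_j$. □

**Theorem 3.3.** *If $\rho\kappa\le2$, then $\mathcal R_k\le Ck^{-1/4}$ for $k\ge1$. The same bound holds for every $\kappa$ if (1.2) is replaced by a fixed stepsize $\gamma\in(0,2/\kappa)$.*

*Proof.* First, we check that $\Phi$ is nonexpansive. For $0\ne w\in W$, let $J_w$ be the reflection of $W$ in $(Mw)^\perp$. Differentiating (2.2) on $W$ gives

$$\Phi'(w)=(1-\rho)I+\rho J_w\big(I-M/t(w)\big).$$

Thus $\|\Phi'(w)\|\le\rho-1+\rho(\kappa-1)\le1$. Since $\Phi$ is continuous at $0$, it is nonexpansive.

Next, we argue as in [8]. The sequence $\delta_k=\|z_{k+m}-z_k\|$ is nonincreasing, and $\sum_k\delta_k^2\le C$ by Lemma 3.2. Hence $\delta_k\le Ck^{-1/2}$, and

$$\operatorname{Res}(z_k)^2\le C(\|z_k\|^2-\|z_{k+m}\|^2)\le C\delta_k\le Ck^{-1/2}.$$

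Finally, $I-\gamma M$ is nonexpansive and decreases $\|w\|^2$ by at least $\gamma(2-\gamma\kappa)\|w\|^2$ on $W$. So Lemma 3.2 and the preceding argument also apply to a fixed stepsize. □

When $\rho\kappa>2$, the next lemma takes the place of nonexpansiveness.

**Lemma 3.4.** *Assume $\rho\kappa>2$ and (1.5). Every random vector $w\in W$ with finitely many values satisfies*

$$\mathcal L:=\|\mathbb Ew\|^2-\|\mathbb E\Phi w\|^2\le\Lambda\,\mathbb E\big(\|w\|^2-\|\Phi w\|^2\big).$$

*Proof.* Put $u=w-\Phi w$, which we may suppose is not identically zero. Replace $w$ by $w/\|u\|$ and reweight the probabilities by $\|u\|/\mathbb E\|u\|$. By homogeneity, this divides $\mathcal L$ by $(\mathbb E\|u\|)^2\le\mathbb E\|u\|^2$. In view of (2.3), it therefore suffices to prove $\rho\mathcal L\le\Lambda(2-\rho)$ when $\|u\|=1$.

Write $t=t(w)$. Then $\rho w=tM^{-1}u$ and $\langle M^{-1}u,u\rangle=1/t$. Define positive operators on $W$ by

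$$D_1^2=\frac{\kappa M^{-1}-I}{\kappa-1},\qquad D_2^2=I-D_1^2,$$

so that $M^{-1}=D_1^2+\kappa^{-1}D_2^2$. For $u_i=D_iu$, we obtain

$$\|u_1\|^2=\frac{\kappa-t}{(\kappa-1)t},\qquad\|u_2\|^2=\frac{\kappa(t-1)}{(\kappa-1)t},\tag{3.3}$$

$$\rho\mathcal L=\big\langle\mathbb E[(2t-\rho)u_1],\mathbb Eu_1\big\rangle+\big\langle\mathbb E[(2t/\kappa-\rho)u_2],\mathbb Eu_2\big\rangle.\tag{3.4}$$

*Case 1: $\kappa\ge(\sqrt{2\rho}-1)^{-2}$.* Apply $\langle f,f'\rangle\le\|f+Zf'\|^2/(4Z)$ to the two terms of (3.4), with $Z=2b+\rho$ and $Z=\rho-2t_*/\kappa$, respectively. Jensen's inequality, (3.3) and Lemma 2.4 give

$$\begin{aligned}\rho\mathcal L&\le\mathbb E\,\frac1{(\kappa-1)t}\left[\frac{(\kappa-t)(t+b)^2}{2b+\rho}+\frac{(t-1)(t-t_*)^2}{\rho\kappa-2t_*}\right]\\&=\Lambda(2-\rho)-\mathbb E\,\frac{(t-t_*)^2}{(\kappa-1)t}\left[\frac{t-d^2}{2b+\rho}-\frac{t-1}{\rho\kappa-2t_*}\right].\end{aligned}$$

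The last bracket is affine in $t$ and nonnegative at $t=1$, so it remains to check $t=\kappa$. If $d=1$, it is nonnegative there because

$$(\rho\kappa-2t_*)-(2b+\rho)=(\rho-1)(\kappa-1)\ge0.$$

If $d<1$, its value is $2-(\kappa-1)/(\rho\kappa-\sqrt{2\rho\kappa})$. This is nonnegative exactly when $(\sqrt{2\rho\kappa}-1)^2\ge\kappa$, which is the assumption of Case 1.

*Case 2: $\kappa\le3$.* Here $d=s-\sqrt{2\rho}$. Choose unit vectors $f_i$ with $\mathbb Eu_i\in\mathbb Rf_i$. Replace $u_i$ by a real random variable with values $\pm\|u_i\|$ and conditional mean $\langle u_i,f_i\rangle$ given $w$. This preserves (3.3) and (3.4). We may thus write

$$(u_1,u_2)=(\cos\phi,\sin\phi),\qquad\mathbb E(u_1,u_2)=R(\cos\psi,\sin\psi),\quad R\ge0.$$

For every real $\phi$, put

$$t=\frac{\kappa}{\kappa\cos^2\phi+\sin^2\phi},\qquad h(\phi)=(1-1/\kappa)\,t\sin\phi\cos\phi.$$

This agrees with (3.3), and (3.4) becomes

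$$\rho\mathcal L=(2-\rho)R^2+2R\,\mathbb E[h(\phi)\sin(\phi-\psi)].\tag{3.5}$$

Let $c_*=\sqrt{C_*/(\kappa-1)}$. By (2.5) and (3.3), we have $(t+b)\cos\phi\le c_*$, that is,

$$h(\phi)\sin\phi\le c_*-(1+b)\cos\phi.\tag{3.6}$$

In particular, $c_*\ge1+b>0$. The function

$$P(a)=\frac{c_*-(1+b)\cos a}{\sin a}=\frac{c_*-1-b}2\cot\frac a2+\frac{c_*+1+b}2\tan\frac a2$$

is therefore convex on $(0,\pi)$. We claim that

$$h(\chi+a)-h(\chi-a)\le2P(a)\qquad(\chi\in\mathbb R,\ 0<a<\pi).\tag{3.7}$$

The derivative $h'=t(\kappa+1-2t)/\kappa$ is even and $\pi$-periodic. It is nonincreasing on $[0,\pi/2]$ because $\kappa\le3$. For $a\le\pi/2$, its integral over an interval of length $2a$ is therefore largest for $[-a,a]$. So the left side of (3.7) is at most $2h(a)$, which is at most $2P(a)$ by (3.6). For $a>\pi/2$, we use $P(a)\ge c_*$ and

$$c_*^2\ge\frac{2(s-1)^2}{s+1}\ge\frac{(\kappa-1)^2}{4\kappa}=\max h^2.$$

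The first inequality uses $s-d\ge1$ and $s+d\ge2(s-1)$. The second uses $(s+1)^3\le8s^2$ for $1\le s\le2$. This proves (3.7).

By (3.7) and convexity, $h(\psi+a)-P(a)\le h(\psi-a')+P(a')$ for all $a,a'\in(0,\pi)$. Choose $h_0$ between the supremum of the left side and the infimum of the right side. Then

$$(h(\psi+a)-h_0)\sin a\le c_*-(1+b)\cos a\qquad(a\in\mathbb R).$$

Set $a=\phi-\psi$ and take expectations. Since $\mathbb E\sin a=0$ and $\mathbb E\cos a=R$, formula (3.5) yields

$$\rho\mathcal L\le2c_*R-(2b+\rho)R^2\le\frac{c_*^2}{2b+\rho}=\Lambda(2-\rho).\qquad\square$$

**Theorem 3.5.** *Let $\rho\kappa>2$. If (1.5) holds, then*

$$\mathcal R_k\le C(\log k)^{-\theta}\qquad(k\ge2).$$

*If (1.5) fails, the bound holds with the positive exponent obtained from (1.4) by replacing $\kappa$ with $(\sqrt{2\rho}-1)^{-2}$.*

*Proof.* Increasing $\kappa$ preserves (1.3), so we may assume (1.5). Fix $K$, and put $E(n)=\sum_{|k-K|\le n}e_k$ for $n\le K$.

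First, we show that integers $1\le n\le h$ and $N$ with $2(mh+n)\le N\le K$ satisfy

$$E(n)\le\Big(q^2+C\sqrt{n/h}+Ch^2/N\Big)E(N).\tag{3.8}$$

For a sequence $Y$, write $\bar Y_k=h^{-1}\sum_{i=0}^{h-1}Y_{k-im}$. Put

$$V_k=\frac1{2h^2}\sum_{i,j=0}^{h-1}\|z_{k-im}-z_{k-jm}\|^2.$$

Since $Q$ is a quadratic form, averaging (3.1) gives

$$V_{k+1}\le V_k-\bar e_k+Q(\bar X_k).\tag{3.9}$$

By (3.2), we have $V_k\le Ch\sum_{k-mh\le i<k}e_i$. Averaging over $k\in[K-N+mh,K-n]$, we find $k_0$ in this interval with $V_{k_0}\le Ch^2E(N)/N$.

Write $X=X'+X''$ and $e=e'+e''$, where a single prime denotes restriction to $|k-K|\le n$. The Cauchy–Schwarz inequality and (3.2) give

$$\|\bar X_k'\|^2\le C(n/h)\bar e_k',\qquad\|\bar X_k''\|^2\le C\bar e_k''.$$

Apply Lemma 3.4 to the first two components of $X''$, recalling that $\Phi0=0$, and use convexity for the third. Since $\Lambda\ge1$, this gives $Q(\bar X_k'')\le\Lambda\bar e_k''$. Hence

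$$Q(\bar X_k)\le\Lambda\bar e_k''+C\sqrt{n/h}\,\bar e_k.$$

Sum (3.9) over $k_0\le k\le K+N$. Over this range, $\sum\bar e_k'=E(n)$ and $\sum\bar e_k''\le E(N)-E(n)$. Therefore

$$E(n)\le(\Lambda-1)\big(E(N)-E(n)\big)+C\big(\sqrt{n/h}+h^2/N\big)E(N).$$

As $(\Lambda-1)/\Lambda=q^2$, this proves (3.8).

Next, let $n_0=4m$, $h_j=4^jn_j$ and $n_{j+1}=2^jh_j^2$. Whenever $n_{j+1}\le K$, estimate (3.8) gives

$$E(n_j)\le(q^2+C2^{-j})E(n_{j+1}).$$

Since $\log_2n_{j+1}=2\log_2n_j+5j$, we have $\log n_j\le C2^j$. For $K\ge n_0$, let $J$ be maximal with $n_J\le K$. Then $\log K\le C2^J$, and so

$$E(n_0)\le\prod_{j<J}(q^2+C2^{-j})\le Cq^{2J}\le C(\log K)^{-2\theta}.$$

The theorem now follows from (3.2), which also covers $K<n_0$. □

## 4. LOWER BOUNDS FOR THE SELF-ADAPTIVE ALGORITHMS FOR THE MSECFP

In this section, we construct problems on which the residual decays slowly. Put

$$\tau=\min\Big\{\frac\alpha{1-\beta},\frac\sigma{1-\mu}\Big\}\in(0,1),\qquad\nu=\frac{1-\tau}\tau.$$

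**Lemma 4.1.** *Let $M_0$ be a self-adjoint operator on $H$ with spectrum in $\{0\}\cup[1,\kappa]$, and define $\Phi_0$ from $M_0$ as in (2.2). Let $\mathcal N:H\to H$ be nonexpansive with $\mathcal N0=0$. Suppose that $x_0\ne0$ and*

$$x_{k+1}=\big((1-\tau)I+\tau\mathcal N\big)\Phi_0x_k.$$

*Then $\{(x_k,x_k)\}$ is an orbit of Algorithm 3.1 for a problem in our class, with $\|Ax_k-Bx_k\|^2=2\langle M_0x_k,x_k\rangle$. Moreover,*

$$\mathcal R_k\ge\langle M_0x_K,x_K\rangle^{1/2}/\|x_0\|\qquad(K\ge k).$$

*Proof.* Take $H_1=H_2=H_3=H$, $A=-B=(M_0/2)^{1/2}$, and

$$U_i=I-\frac\tau\alpha(I-\mathcal N),\qquad T_j=I-\frac\tau\sigma(I-\mathcal N).$$

The operators $\beta I+(1-\beta)U_i$ and $\mu I+(1-\mu)T_j$ are convex combinations of $I$ and $\mathcal N$. Thus $U_i$ and $T_j$ are strictly pseudocontractive with the required constants. Also $0\in\Gamma$, $AA^*+BB^*=M_0$ and $\Phi(x,x)=(\Phi_0x,\Phi_0x)$. This proves the first assertion. For the second, start at $x_{K-k}$, whose norm is at most $\|x_0\|$, and rescale the variables. □

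**Theorem 4.2.** *For every $\kappa\ge1$, we have $\mathcal R_k\ge ck^{-1/4}$ for $k\ge1$.*

*Proof.* On $\ell^2(\{0,1,\dots\})$, let $M_0$ be the projection onto coordinate $0$, and let $\mathcal N$ be the left shift. Then

$$x_k(1)=\sum_{i=0}^k\binom ki\tau^i(1-\tau)^{k-i}x_0(i+1).$$

By Chebyshev's inequality, the binomial weights have mass at least $3/4$ on a set of at most $2\sqrt k+1$ indices. Their $\ell^2$ norm is therefore at least $ck^{-1/4}$. So some unit vector $x_0$ gives $x_k(1)\ge ck^{-1/4}$. Since

$$x_{k+1}(0)=(1-\tau)(1-\rho)x_k(0)+\tau x_k(1),$$

one of $|x_k(0)|$ and $|x_{k+1}(0)|$ is at least $\tau x_k(1)/2$. Now apply Lemma 4.1. □

The logarithmic example resembles pulse compression in radar. A long, weak pulse in the residual is used to build a pulse of nearly the square root of its length, which retains a fraction $\eta$ of its energy. About $\log_2\log k$ repetitions produce a pulse of bounded length.

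For a sequence $f$ and indices $k,l\ge0$, write

$$\Delta f_k=f_{k+1}-f_k,\qquad[f]=\|f_k-f_l\|^2,\qquad\partial[f]=\|f_{k+1}-f_{l+1}\|^2-\|f_k-f_l\|^2.$$

**Lemma 4.3.** *Let $-1\le\omega^-\le0\le\omega^+\le1$, and let $g$ be positive and continuous on $[\omega^-,\omega^+]$. Let $\delta>0$, and let $\eta\in(0,1)$ and $\vartheta$ satisfy*

$$\eta<\eta_*:=\min_\pm\{g(\omega^\pm)+(\omega^\pm)^2\},\qquad\vartheta>\tfrac12\log_2(1/\eta).$$

*There are sequences $u_k\to0$ and $v_k\to0$ in separable Hilbert spaces, numbers $\omega_k\in[\omega^-,\omega^+]$, and integers $2\le N_1<N_2<\cdots$ with $N_{J+1}\le N_J^2$, such that, with $a_k=\|u_k\|$,*

*(a) $\|\Delta u_k\|+\|\Delta v_k\|\le\delta a_k$ and $|\Delta\omega_k|\le\delta$ for all $k$;*

*(b) $\partial[v]+[u]\le[\omega u]+g(\omega_k)a_k^2+g(\omega_l)a_l^2$ for all $k,l$;*

*(c) $a_{N_J}\ge c(\log N_J)^{-\vartheta}$ for all $J\ge1$.*

*Proof.* Choose $\lambda\in(1,2)$ with $\lambda^{2\vartheta}\eta>1$. Choose $0<\varepsilon<\min\{1/4,\min g\}$ such that

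$$(1-\varepsilon)^2(1-3\varepsilon)(\eta_*-\varepsilon)\ge(1+4\varepsilon)\eta.\tag{4.1}$$

Put $N_j=\lceil N_0^{\lambda^j}\rceil$, where $N_0$ is a large integer. In this proof, $o(1)$ tends to zero as $N_0\to\infty$, uniformly in all indices, and $C$ is independent of $N_0$. In particular, $N_j/N_{j+1}=o(1)$ and $N_{j+1}/N_j^2=o(1)$.

*Step 1: the sequence $u$.* For $\iota=(J,j)$ with $J\ge1$ and $0\le j\le J$, define a height $h_\iota>0$ by

$$h_\iota^2N_j=J^{-2}\eta^{J-j}.$$

The pulse $\phi_\iota$ equals $h_\iota$ on the *plateau* $[N_J-N_j,\,N_J+\varepsilon N_j]$. It decreases linearly to zero over a length $\varepsilon N_j$ on each side and vanishes elsewhere. We evaluate it at integers $k\ge0$ and put $u_k=(\phi_\iota(k))_\iota$. Then $a_{N_J}^2\ge J^{-2}\eta^J/N_0$, which gives (c) by the choice of $\lambda$.

Define the *parent* $\iota^+$ of $\iota$ to be $(J,j+1)$ if $j<J$, and $(J+1,J+1)$ if $j=J$. Each pulse is the parent of at most two pulses. The supports of $\phi_\iota$ and $\Delta\phi_\iota$ lie in the plateau of $\iota^+$. Moreover,

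$$h_{\iota^+}=o(h_\iota),\qquad\|\Delta\phi_\iota\|_{\ell^2}^2\le C\frac{h_\iota^2}{N_j}\le Ch_{\iota^+}^2\frac{N_{j+1}}{N_j^2}=o(h_{\iota^+}^2).\tag{4.2}$$

It follows that $\|\Delta u_k\|=o(a_k)$.

For $j\ge1$, the *core* $I_\iota$ is the set of integers in $[N_J-(1-\varepsilon)N_j,\,N_J-\varepsilon N_j]$. The only pulses that do not vanish on $I_\iota$ are $(J,j')$ with $j'\ge j$ and $(J',J')$ with $J'>J$. These are $\iota$ and its successive parents. Thus the cores are disjoint, and (4.2) gives

$$\sum_{\iota'\ne\iota}\phi_{\iota'}(k)^2=o(a_k^2)\qquad(k\in I_\iota).\tag{4.3}$$

*Step 2: the sequence $\omega$.* Set $\omega_k=0$ outside the cores. Fix $\iota=(J,j)$ with $j\ge1$, and abbreviate

$$N=N_j,\quad h=h_\iota,\quad\phi=\phi_\iota,\quad n=\lfloor N^{1/20}\rfloor,\quad L=n^5.$$

Divide $I_\iota$ into consecutive blocks of $n^4$ integers and a shorter remainder, on which $\omega_k=0$. For each block, choose independently a random value in $\{\omega^-,\omega^+\}$ with mean zero. At position $i\in\{0,\dots,n^4-1\}$ of the block, let $\omega_k$ be this value multiplied by

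$$\min\{1,\ i/n^3,\ (n^4-1-i)/n^3\}.$$

Then $|\Delta\omega_k|\le n^{-3}$, and $\omega_k\in\{\omega^-,\omega^+\}$ on a fraction $1-o(1)$ of the core.

Put $\xi_k=\xi_k^\iota=h\omega_k$ on $I_\iota$, and $\xi_k=0$ at all other integers. We claim that the random values can be fixed so that

$$\frac1L\sum_{i=1}^L\xi_{k-i}\xi_{l-i}\le n^{-1/4}h^2\qquad\text{whenever }|k-l|>n^4.\tag{4.4}$$

Indeed, let $k>l+n^4$, and group the terms according to the block containing $k-i$. The factor $\xi_{l-i}$ depends only on earlier blocks. We obtain at most $n+1$ martingale differences, each bounded by $n^4h^2$. By Lemma 2.3, inequality (4.4) fails for this pair with probability at most $e^{-\sqrt n/4}$. At most $N^2$ pairs can give a nonzero sum, and $N^2e^{-\sqrt n/4}<1$ for large $N_0$. This proves the claim.

*Step 3: the sequence $v$.* Keep the notation of Step 2. We attach two components to $\iota$. The first is

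$$v_k'=\Big(\sqrt{1-(i-1)/L}\;\xi_{k-i}\Big)_{i=1}^L.$$

Shifting the summation index gives

$$\partial[v']=[\xi]-\frac1L\sum_{i=1}^L(\xi_{k-i}-\xi_{l-i})^2.\tag{4.5}$$

Also $\|\Delta v_k'\|^2\le Lh^2n^{-6}=o(h^2)$.

The second component builds the next pulse $\psi=\phi_{(J,j-1)}$. Its energy $E=\sum_k\psi(k)^2$ is at most $(1+4\varepsilon)\eta h^2N$. Define

$$\pi_k=(g(\omega_k)-\varepsilon)h^2\mathbf 1_{I_\iota}(k)+\frac1L\sum_{i=1}^L\xi_{k-i}^2,\qquad\Pi=\sum_k\pi_k.$$

We have $0\le\pi_k\le Ch^2$. The support of $\pi$ lies in the plateau of $\phi$, and it ends more than $n^4+1$ steps before the support of $\psi$ begins. By (4.1),

$$\Pi=h^2\sum_{k\in I_\iota}\big(g(\omega_k)+\omega_k^2-\varepsilon\big)\ge(1-3\varepsilon)(\eta_*-\varepsilon)h^2N\ge\frac E{(1-\varepsilon)^2}.$$

Put

$$\chi_k=f\Big(\Pi^{-1}\sum_{i<k}\pi_i\Big),\qquad f(y)=\frac{\sqrt{y+\varepsilon^2}-\varepsilon}{\sqrt{1+\varepsilon^2}-\varepsilon}.$$

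On $[0,1]$, the function $f$ is increasing and Lipschitz, and $(f^2)'\le(1-\varepsilon)^{-2}$. Hence $\chi_k$ increases from $0$ to $1$, with

$$0\le\Delta\chi_k\le C/N,\qquad E(\chi_{k+1}^2-\chi_k^2)\le\pi_k.\tag{4.6}$$

Let $\Psi_k=(\psi(k+i))_{i\ge0}\in\ell^2$ and $v_k''=\chi_k\Psi_k$. By (4.2) and (4.6),

$$\|\Delta v_k''\|\le C\sqrt E/N+\|\Delta\psi\|_{\ell^2}=o(h).$$

Both $\Delta v_k'$ and $\Delta v_k''$ vanish outside the plateau of $\phi$. Therefore

$$\|\Delta v_k'\|^2+\|\Delta v_k''\|^2\le o(1)\phi(k)^2.\tag{4.7}$$

We have $\langle\Psi_{k+1},\Psi_{l+1}\rangle=\langle\Psi_k,\Psi_l\rangle-\psi(k)\psi(l)$. Moreover, $\chi_k=1$ when $\psi(k)\ne0$, and $\|\Psi_k\|^2=E$ when $\Delta\chi_k\ne0$. It follows that $\Theta:=\partial[v'']+[\psi]$ satisfies

$$\Theta=E(\chi_{k+1}^2-\chi_k^2+\chi_{l+1}^2-\chi_l^2)-2(\chi_{k+1}\chi_{l+1}-\chi_k\chi_l)\langle\Psi_k,\Psi_l\rangle.$$

Since $\psi\ge0$, estimate (4.6) gives $\Theta\le\pi_k+\pi_l$.

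For $|k-l|\le n^4$ we need a better bound. If $\pi_k=\pi_l=0$, then $\Theta=0$. Otherwise one of $k,l$ lies in the plateau of $\phi$, and $\|\Psi_k\|^2=\|\Psi_l\|^2=E$. Using $\|\Psi_k-\Psi_l\|\le n^4\|\Delta\psi\|_{\ell^2}$, we obtain

$$\Theta=E\,\partial[\chi]+(\chi_{k+1}\chi_{l+1}-\chi_k\chi_l)[\Psi]\le Ch^2n^8/N=o(h^2).$$

If $|k-l|\le n^4$, add this bound to $\partial[v']\le[\xi]$. If $|k-l|>n^4$, combine $\Theta\le\pi_k+\pi_l$ with (4.5) and (4.4); the sum in (4.4) vanishes unless $k$ and $l$ lie in the plateau. In both cases,

$$\partial[v']+\partial[v'']+[\psi]\le[\xi]+\sum_{i=k,l}\big(g(\omega_i)-\varepsilon+o(1)\big)\phi(i)^2.\tag{4.8}$$

Each pulse $(J,j)$ with $j<J$ occurs exactly once as $\psi$ in (4.8). For each remaining index $\iota=(J,J)$, add the component $v_k'''=(\phi_\iota(k+i))_{i\ge0}$. It vanishes for $k\ge2N_J$, and the plateau of $\iota^+$ contains $[0,N_{J+1}]$. Thus, by (4.2),

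$$\partial[v''']+[\phi_\iota]=0,\qquad\|\Delta v_k'''\|^2\le o(1)\phi_{\iota^+}(k)^2.\tag{4.9}$$

*Step 4: summation.* Let $v_k$ be the orthogonal sum of all these components. The components of $u_k$ and $v_k$ with first index $J$ have total squared norm at most $CJ^{-2}$, and they vanish for $k\ge2N_J$. So $u_k$ and $v_k$ are well defined and tend to zero. By (4.7) and (4.9), we have $\|\Delta v_k\|=o(a_k)$.

By (4.3), the vector $(\xi_k^\iota)_\iota$, with zero entries for $j=0$, differs from $\omega_ku_k$ by $o(a_k)$. Summing (4.8) and the identities in (4.9), we get

$$\partial[v]+[u]\le[\omega u]+\sum_{i=k,l}\big(g(\omega_i)-\varepsilon+o(1)\big)a_i^2.$$

A sufficiently large $N_0$ now gives (a) and (b). □

**Theorem 4.4.** *Let $\rho\kappa>2$.*

*(i) For all admissible $\alpha,\sigma$ and all weights in Algorithm 3.1, there is $\vartheta<\infty$ such that*

$$\mathcal R_k\ge c(\log k)^{-\vartheta}\qquad(k\ge2).$$

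*Moreover, there is a single problem with an orbit that converges strongly to a solution and satisfies $\|Ax_k-By_k\|\ge c(\log k)^{-\vartheta}$ for infinitely many $k$.*

*(ii) For every $\vartheta>\theta$, there is $\tau_0=\tau_0(\rho,\kappa,\vartheta)<1$ such that (i) holds with this $\vartheta$ whenever $\tau\ge\tau_0$.*

*Proof.* First, we reduce both assertions to one inequality. We use sequences from Lemma 4.3 with $\delta\le1$; the other data are specified below. Let $W_1$ and $V$ be the spaces containing $u_k$ and $v_k$. Put

$$H=W_1\oplus W_2\oplus V,\qquad M_0=\operatorname{diag}(1,\kappa,0).$$

We shall choose a space $W_2$, unit vectors $f_k\in W_2$, numbers $t_k$ in a compact subinterval of $(1,\rho\kappa/2)$, and multiples $w_k$ of $u_k$ with $ca_k\le\|w_k\|\le Ca_k$. Set

$$x_k=(w_k,\zeta_kf_k,v_k),\qquad\zeta_k=\sqrt{\frac{t_k-1}{\kappa(\kappa-t_k)}}\;\|w_k\|.$$

Then $\|M_0x_k\|^2=t_k\langle M_0x_k,x_k\rangle$, so that

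$$\tilde x_k:=\Phi_0x_k=\big((1-\rho/t_k)w_k,\ (1-\rho\kappa/t_k)\zeta_kf_k,\ v_k\big).$$

Suppose that, for all $k\ne l$,

$$\mathcal D:=\|x_{k+1}-x_{l+1}\|^2-\|\tilde x_k-\tilde x_l\|^2+\nu\|(\tilde x_k-x_{k+1})-(\tilde x_l-x_{l+1})\|^2\le0.\tag{4.10}$$

The assignment $\tilde x_k\mapsto(1+\nu)x_{k+1}-\nu\tilde x_k$ changes squared distances by $(1+\nu)\mathcal D$. It is thus well defined and nonexpansive, and it has a nonexpansive extension $\mathcal N$ by Lemma 2.2. Since $x_k,\tilde x_k\to0$, we have $\mathcal N0=0$.

Lemma 4.1 now applies, and $\langle M_0x_k,x_k\rangle\ge ca_k^2$. Property (c) gives the assertion about a single orbit. For the bound on $\mathcal R_k$, take $K$ to be the least $N_J\ge k$, for which $\log K\le C\log k$.

It remains to arrange (4.10). Write $\mathcal D=\mathcal D_1+\mathcal D_2+\mathcal D_3$ according to the three summands of $H$, and put $\Sigma=a_k^2+a_l^2$. By (a),

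$$\mathcal D_3\le\partial[v]+2\nu\delta^2\Sigma.\tag{4.11}$$

Next, we prove (i). Take $t_k\equiv t\in(1,\rho\kappa/2)$ so close to $\rho\kappa/2$ that $\ell=\rho\kappa/t-2>0$ satisfies $4\nu\ell\le1$. Put

$$\gamma=\rho/t,\qquad w_k=\frac{u_k}{\sqrt{\gamma(2-\gamma)+\nu\gamma^2}}.$$

Let $W_2=L^2([0,\ell];\mathbb C)$, with normalized measure and the real inner product, and let $f_k(\phi)=(-e^{\mathrm i\phi})^k$. For $k\ne l$,

$$|\langle f_k,f_l\rangle|=\left|\frac{\sin((k-l)\ell)}{(k-l)\ell}\right|\le1-c.$$

Hence $Y=\zeta_kf_k-\zeta_lf_l$ satisfies $\ell\|Y\|^2\ge c_1\Sigma$, where $c_1>0$ depends only on $\rho,\kappa,\nu,t$.

By (a), replacing $w_{k+1},w_{l+1},\zeta_{k+1},\zeta_{l+1}$ with $w_k,w_l,\zeta_k,\zeta_l$ changes $\mathcal D_1$ and $\mathcal D_2$ by at most $C\delta\Sigma$. Thus $\mathcal D_1\le[u]+C\delta\Sigma$. Since $|1+\ell-e^{\mathrm i\phi}|\le2\ell$ on $[0,\ell]$, we also have

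$$\mathcal D_2\le\big(1-(1+\ell)^2+4\nu\ell^2\big)\|Y\|^2+C\delta\Sigma\le(C\delta-c_1)\Sigma.$$

Together with (4.11), this gives

$$\mathcal D\le\partial[v]+[u]+(C\delta-c_1)\Sigma,$$

where $C$ also depends only on $\rho,\kappa,\nu,t$. Apply Lemma 4.3 with $\omega^\pm=0$, $g\equiv c_1/2$, $0<\eta<\min\{1,c_1/2\}$ and $C\delta\le c_1/2$. Then (b) gives (4.10).

Finally, we prove (ii). For $1\le t<\rho\kappa/2$, define

$$\omega(t)=\frac{t-b-\rho}{t+b},\qquad g_0(t)=\frac{(2b+\rho)(\rho\kappa-2t)(t-1)}{(\kappa-t)(t+b)^2}.$$

Then $\omega'>0$, and $g_0(t)>0$ for $t>1$. Direct computation and (2.4) give

$$1-\omega(t)^2-g_0(t)=\frac{C_*t}{\Lambda(\kappa-t)(t+b)^2}.$$

In particular, $|\omega|<1$. By (2.5), we have $\omega^2+g_0=q^2$ at $t=t_*$, and also at $t=1$ if $d=1$.

Choose $\eta\in(0,q^2)$ with $\frac12\log_2(1/\eta)<\vartheta$, and put $t^+=t_*$. If $s\le1+\sqrt{2\rho}$, then $\omega(t_*)=0$, and we put $t^-=t_*$. Otherwise $1<b+\rho<t_*$, and we choose $t^-\in(1,b+\rho)$ so close to $1$ that $\omega^2+g_0>\eta$ at $t^-$. In both cases, the numbers $\omega^\pm=\omega(t^\pm)$ satisfy $\omega^-\le0\le\omega^+$.

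For a sufficiently small $\varepsilon_1>0$, the function defined by $g(\omega(t))=g_0(t)-\varepsilon_1$ meets the hypotheses of Lemma 4.3. Use that lemma with these data. Define $t_k\in[t^-,t^+]$ by $\omega(t_k)=\omega_k$, let $\{f_k\}$ be an orthonormal basis of $W_2=\ell^2$, and put

$$w_k=\sqrt{\frac{2b+\rho}\rho}\;\frac{t_k}{t_k+b}\,u_k,\qquad\tilde w_k=(1-\rho/t_k)w_k.$$

For all $k,l$,

$$\langle w_k,w_l\rangle-\langle\tilde w_k,\tilde w_l\rangle=\frac{(2b+\rho)(t_k+t_l-\rho)}{(t_k+b)(t_l+b)}\langle u_k,u_l\rangle=(1-\omega_k\omega_l)\langle u_k,u_l\rangle.$$

Hence $[w]-[\tilde w]=[u]-[\omega u]$. Substitution also gives

$$\big((1-\rho\kappa/t_k)^2-1\big)\zeta_k^2=g_0(t_k)a_k^2.$$

The coefficients defining $w_k$ and $\zeta_k$ are Lipschitz functions of $\omega_k$. So (a) implies $\|\Delta w_k\|+|\Delta\zeta_k|\le C\delta a_k$. The terms of $\mathcal D_1+\mathcal D_2$ that contain $\nu$ are at most $C\nu\Sigma$. Using (4.11) and the orthonormality of $\{f_k\}$, we obtain for $k\ne l$

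$$\begin{aligned}\mathcal D&\le\partial[v]+[u]-[\omega u]-g_0(t_k)a_k^2-g_0(t_l)a_l^2+C(\delta+\nu)\Sigma\\&\le\big(C(\delta+\nu)-\varepsilon_1\big)\Sigma.\end{aligned}$$

The last step uses (b), and $C$ depends only on $\rho,\kappa,t^\pm$. Thus (4.10) holds if $\delta,\nu\le\varepsilon_1/(2C)$. The condition on $\nu$ defines $\tau_0$. □

Theorems 3.3, 3.5, 4.2 and 4.4 yield the following result.

**Corollary 4.5.** *Consider any of the four algorithms of [7] for strictly pseudocontractive operators, with constant admissible parameters and $\rho_k\equiv\rho\in[1,2)$, under condition (1.3).*

*(i) If $\rho\kappa\le2$, then $ck^{-1/4}\le\mathcal R_k\le Ck^{-1/4}$ for $k\ge1$.*

*(ii) If $\rho\kappa>2$, there are $0<\theta_1\le\theta_2<\infty$ such that $c(\log k)^{-\theta_2}\le\mathcal R_k\le C(\log k)^{-\theta_1}$ for $k\ge2$.*

*(iii) If $\rho\kappa>2$ and (1.5) holds, the number $\theta$ in (1.4) is the largest exponent such that $\mathcal R_k=O((\log k)^{-\theta})$ for every admissible pair $\alpha,\sigma$.*

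**Remark 4.6.** The lower bounds concern the last iterate. By Lemma 3.2, we have $\sum_k\operatorname{Res}(z_k)^2\le C$, so the residual first falls below $\varepsilon$ within $O(\varepsilon^{-2})$ steps. The worst-case time after which it stays below $\varepsilon$ has order $\varepsilon^{-4}$ when $\rho\kappa\le2$. When $\rho\kappa>2$, this time is at least $\exp(c\varepsilon^{-1/\theta_2})$ for small $\varepsilon$.

**Remark 4.7.** The exponent $\theta$ is approached as $\tau\to1$. We do not determine the exact exponent for one fixed $\tau$, or in the range where (1.5) fails. The operators in Theorem 4.4 come from an extension theorem, and we make no corresponding claim for metric projections or for a fixed finite dimension.

## 5. NUMERICAL EXAMPLES

We close by evaluating (1.4). The numbers below come from the formula and not from simulations.

**Example 5.1.** For $\rho=1$ and $\kappa=9$, we have $q=1/2$ and $\theta=1$. The self-adaptive algorithms guarantee a residual $O(1/\log k)$, and no higher power of $1/\log k$ holds for all admissible relaxation parameters. Any fixed stepsize in $(0,2/9)$ guarantees $O(k^{-1/4})$ on the same problems.

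**Example 5.2.** For Examples 5.1 and 5.2 of [7], the operator $AA^*+BB^*$ equals

$$\begin{pmatrix}113&39\\39&22\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}111&-25\\-25&26\end{pmatrix},$$

with condition numbers approximately $16.83$ and $6.14$. Both satisfy (1.5) for every $\rho\in[1,2)$. Table 1 gives the exponents for the classes of all problems with these condition numbers. It does not describe the two low-dimensional test problems themselves.

TABLE 1. The exponent $\theta$ in the bound $O((\log k)^{-\theta})$.

| | $\rho=1$ | $\rho=1.5$ | $\rho=1.95$ |
|---|---|---|---|
| $\kappa\approx6.14$ | 1.23 | 0.49 | 0.043 |
| $\kappa\approx16.83$ | 0.72 | 0.31 | 0.029 |
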